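\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\pt}{\partial}
\newcommand{\Om}{\Omega}
\newcommand{\Ga}{\Gamma}
\newcommand{\Gr}{\Gamma_{\rm r}}
\newcommand{\de}{\delta}
\newcommand{\e}{\epsilon}
\newcommand{\ka}{\kappa}
\newcommand{\la}{\lambda}
\newcommand{\df}{\,\mathrm d}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\cI}{\mathcal I}
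\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\Op}{Op}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Geometric Control and Shape Design for Hyperbolic Equations with Degenerate Boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider wave equations on smooth compact domains of dimension at least two whose normal diffusion coefficient $a(x)$ vanishes on some boundary components. The profile $a$ is increasing and subquadratic and satisfies symbol bounds; an example is $a=x^\alpha$ with $0<\alpha<2$. The observation acts on an interior region, which may reach the degenerate boundary, or on the nondegenerate components. We prove that a geometric control condition implies observability of the equation and uniform observability of its shape design approximations. Under a finite contact hypothesis, which covers power profiles with analytic geometry, these three properties are equivalent. The relevant rays depend on the integral $\int_0\mathrm dx/\sqrt{xa(x)}$. If it diverges, the control region must reach the degenerate set. If it converges, a parallel shell around a positively curved degenerate obstacle is observable from its outer boundary alone. This threshold differs from the one between weak and strong degeneracy.
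\end{abstract}

\section{Introduction}

By the Hilbert Uniqueness Method (HUM) \cite{Lions}, exact controllability of a wave equation amounts to an observability inequality. For uniformly hyperbolic equations this inequality has a geometric description. Bardos, Lebeau and Rauch \cite{BLR} proved it when every ray meets the control region, and Burq and G\'erard \cite{BG} proved the converse, in both cases for rays with finite order of contact with the boundary. Burq, Dehman and Le Rousseau \cite{BDL1,BDL2} extended the sufficient condition to $C^1$ coefficients.

For degenerate hyperbolic equations, the one-dimensional case was treated by Gueye \cite{Gueye} and by Alabau-Boussouira, Cannarsa and Leugering \cite{ACL}. The results in higher dimensions that we know of use multipliers, Carleman estimates or separation of variables, and so require special geometries; see \cite{YZ1,YZ2}. The same holds for the related problems of gas giant metrics \cite{HKT} and inverse-square boundary potentials \cite{JS,Wei}, where the observation is made on the singular boundary.

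The shape design method removes a layer of width $\de$ along the degenerate set, proves an estimate independent of $\de$, and lets $\de\to0$; see \cite{YZ1,YS}. Yang and Zhou \cite{YZhou} applied it to $A=\operatorname{diag}(1,x_2^\alpha)$, $0<\alpha<1$, on a rectangle. They observe on the three nondegenerate sides, so that their control region reaches the degenerate set. Their work suggests three questions. Which regions and times give observability in a general geometry? Can every such inequality be obtained by shape design? When does the control region have to reach the degenerate set?

We address these questions for the equation
\begin{equation}\label{eq}
\begin{cases}
\pt_{tt}y+\cA y=0 & \text{in }\Om\times\R,\\
(y(0),\pt_ty(0))\in V\times L^2(\Om),
\end{cases}
\qquad \cA u=-\Div(A\nabla u)+c_0u .
\end{equation}
Here $\overline\Om$ is a compact connected smooth manifold with boundary, of dimension $n\ge2$, with a smooth positive density. A bounded smooth domain of $\R^n$ is the main example. The boundary condition is $y(t)\in V$, where $V$ is the closure of $C_0^\infty(\Om)$ in the weighted Sobolev space of Section~\ref{S2}. The constant $c_0\ge0$ may be zero unless $1\in V$, in which case we take $c_0>0$.

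The coefficient $A$ is real, symmetric, smooth and positive definite in $\Om$. Each component $\Ga$ of $\pt\Om$ is assumed to have a collar $[0,x_0]\times\Ga$, with coordinates $(x,z)$, in which
\begin{equation}\label{form}
A\nabla u\cdot\nabla u=a(x)b(x,z)(\pt_xu)^2+G(x,z,\nabla_zu).
\end{equation}
The function $b$ and the quadratic form $G$ are smooth and positive up to $x=0$. The profile $a\in C^\infty(0,x_0]$ is positive, may depend on $\Ga$, and satisfies
\begin{equation}\label{prof}
0\le xa'(x)\le\bar\alpha\,a(x)\quad\text{for some }\bar\alpha<2,\qquad |x^2a''(x)|\le Ca(x).
\end{equation}
Each component is either \emph{regular}, with $a\equiv1$, or \emph{degenerate}, with $a(0+)=0$. We write $\Gr$ for the union of the regular components. These hypotheses hold throughout the paper. The structure \eqref{form} is modelled on the one used for parabolic equations in \cite{CMV}, and the bound $\bar\alpha<2$ is that of \cite{ACL}.

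Fix $T>0$ and $\psi\in C^\infty(\R)$, positive on $(0,T)$ and zero elsewhere. Fix real functions $\chi\in C(\overline\Om)$ and $\vartheta\in C^\infty(\Gr)$, not both identically zero. With $E(y)$ the conserved energy, the observability inequality is
\begin{equation}\label{obs}
E(y)\le C\int_0^T\psi^2\left(\|\chi\pt_ty\|_{L^2(\Om)}^2+\Big\|\vartheta\frac{\pt y}{\pt\nu_A}\Big\|_{L^2(\Gr)}^2\right)\df t .
\end{equation}

We prove that if every ray is observed, then \eqref{obs} holds with one constant for \eqref{eq} and for all its shape design approximations with small $\de$. Under the finite contact hypothesis (U) of Section~\ref{S2}, this condition on rays is also necessary. In that case shape design reaches every valid inequality \eqref{obs}, with no loss in the region or the time.

The definition of a ray involves the integral
\begin{equation}\label{Theta}
\Theta(\ell)=\int_0^\ell\frac{\mathrm dx}{\sqrt{x\,a(x)}}.
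\end{equation}
We call a component \emph{trapping} if $\Theta=\infty$. For $a=x^\alpha$ this means $\alpha\ge1$. The control region must meet every geodesic of length $T$ in a trapping component, whatever its shape. When $\Theta<\infty$, energy leaves the concave part of the boundary at once, and control from a distance becomes possible.

The last fact is the main difficulty. For $a=x^\alpha$ with $0<\alpha<1$, let $r$ be the travel time to the boundary. In this variable the density vanishes at $r=0$, and the metric is in general only $C^{1,\beta}$ with $\beta=\alpha/(2-\alpha)$. Near a concave point the geodesic equation behaves like $\ddot r=r^\beta$, whose solutions may wait at $r=0$ for any length of time. We have to show that these solutions carry no energy, for all relative sizes of $\de$ and the wavelength. For conormal potentials of the same regularity, Gannot and Wunsch \cite{GW} show that singularities follow at least one of the non-unique trajectories, and ask for a finer description. On anti-de Sitter spaces, which have a similar singularity but a smooth conformal metric, Vasy's propagation theorem \cite{Vasy} allows rays to stay on the boundary; Pham \cite{Pham} studies a diffractive model.

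To exclude waiting we use Mourre's differential inequality \cite{Mourre}, in the weakly conjugate form of \cite{BKM}. We apply it at each point of the spectrum of the generator of dilations, and integration over that spectrum produces $\Theta$. The overall scheme of semiclassical measures, frequency decomposition and compactness--uniqueness is classical \cite{BLR,GL,Lebeau,BG,BDL2}. We do not treat corners, which occur in \cite{YZhou}, or observation of the flux on a degenerate component.

Section~\ref{S2} introduces the solution spaces and the rays. Section~\ref{S3} studies the shape design problems and shows that their high-frequency solutions are superpositions of rays. Section~\ref{S4} deals with observability. The main results are Theorems~\ref{Tprop}, \ref{Tsuff}, \ref{Tequiv} and \ref{Tthr}.

\section{Preliminary}\label{S2}

Functions are complex valued. We fix a smooth $\phi$ with $0\le\phi\le1$, $\phi=1$ on $[0,1]$ and $\phi=0$ on $[2,\infty)$. We set $\phi_\ell(x)=\phi(x/\ell)$ and $\phi_*=\phi_{x_0/3}$. By \eqref{prof}, $a(x)\ge cx^{\bar\alpha}$ on $(0,x_0]$, and $x/\sqrt{a(x)}$ is increasing and tends to $0$ with $x$.

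\subsection{Solution spaces}

Let $V$ be the closure of $C_0^\infty(\Om)$ for the norm $\big(\int_\Om|u|^2+A\nabla u\cdot\nabla\bar u\big)^{1/2}$.

\begin{lemma}\label{Lcomp}
The embedding $V\hookrightarrow L^2(\Om)$ is compact.
\end{lemma}

\begin{proof}
In a collar,
\[
|(\phi_*u)(x,z)|^2\le\int_x^{x_0}\frac{\mathrm ds}{a(s)}\int_0^{x_0}a|\pt_x(\phi_*u)|^2\df s .
\]
The first factor is integrable in $x$, since $s/a(s)$ is integrable. Hence $\|u\|_{L^2(x<\e)}\to0$ as $\e\to0$, uniformly on the unit ball of $V$. Rellich's theorem applies away from the boundary.
\end{proof}

Thus the self-adjoint operator $\cA$ with form domain $V$ has discrete spectrum, and it is positive definite by the choice of $c_0$. If $1/a$ is integrable for some component, elements of $V$ have zero trace there, so $c_0=0$ is allowed. From now on $\|u\|_V=\|\cA^{1/2}u\|$, $\cE=V\times L^2(\Om)$ and $E(y)=\frac12\|(y,\pt_ty)\|_\cE^2$.

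Write the density in a collar as $J\df x\df z$. On $\Gr$ we use the measure $J\df z$ and $\pt/\pt\nu_A=-b\,\pt_x$; other conventions differ by smooth positive factors. Put
\[
By=\Big(\chi\pt_ty,\ \vartheta\frac{\pt y}{\pt\nu_A}\Big)\in\mathcal U=L^2(\Om)\times L^2(\Gr).
\]
The classical hidden regularity estimate \cite{Lions}, applied after a cutoff near $\Gr$, gives
\begin{equation}\label{hid}
\sup_{t_0\in\R}\int_{t_0}^{t_0+1}\|By\|_{\mathcal U}^2\df t\le CE(y).
\end{equation}

\subsection{Rays}

Let $p$ be the principal symbol of $\cA$. In a collar let $(\xi,\zeta)$ be dual to $(x,z)$, and set
\[
w=(z,\zeta)\in T^*\Ga,\qquad\sigma=\sqrt{a(x)}\,\xi,\qquad\rho(x,w)=\frac{1-G(x,w)}{b(x,z)}.
\]
Then $p-1=b(\sigma^2-\rho)$. On $\{p=1\}$, the Hamilton field $Z=\frac12H_p$ is given by
\begin{equation}\label{ham}
\dot x=b\sqrt a\,\sigma,\qquad\dot\sigma=\frac b2\sqrt a\,\rho_x,\qquad\dot w=-\frac b2H_\rho,
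\end{equation}
where $H_\rho=\rho_\zeta\cdot\pt_z-\rho_z\cdot\pt_\zeta$.

Let $\cS$ be the compact metrizable space obtained from $\{p=1\}\subset T^*\Om$ by adding the points $(0,w,\sigma)$ with $\sigma^2=\rho(0,w)$, and identifying $(0,w,\sigma)$ with $(0,w,-\sigma)$. A point with $x=\sigma=0$ is \emph{glancing}. It is \emph{concave} if $\rho_x>0$ and \emph{convex} if $\rho_x<0$. On the glancing set, the last equation of \eqref{ham} is the unit speed geodesic flow of $G(0,\cdot)$. We call its trajectories \emph{boundary geodesics}.

\begin{definition}\label{Dray}
A \emph{ray} is a continuous curve $\gamma:[0,T]\to\cS$ with the following properties.
\begin{itemize}
\item[(R1)] Over $\Om$, it is an integral curve of $Z$.
\item[(R2)] In a collar, $\dot w=-\frac b2H_\rho$ at all times, including those with $x=0$.
\item[(R3)] For almost every $t$ with $x(t)=0$, the point $\gamma(t)$ is glancing and, unless the component is trapping, it is not concave.
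\end{itemize}
A \emph{reflection} is a time at which $x=0$ and $\sigma\ne0$. The ray is \emph{observed} if
\begin{equation}\label{I}
\cI(\gamma)=\int_0^T\psi^2\chi^2\df t+4\sum_{\text{reflections on }\Gr}\psi^2\vartheta^2b|\sigma|+\int_{\{t:\ \gamma(t)\text{ over }\Gr\}}\psi^2\vartheta^2b^2|\rho_x|\df t
\end{equation}
is positive, all functions being evaluated along $\gamma$. The \emph{geometric control condition} (GCC) says that every ray is observed.
\end{definition}

So a ray is observed if, during $(0,T)$, it meets $\{\chi\ne0\}$, or is reflected in $\{\vartheta\neq0\}$, or spends a positive time at convex points of $\{\vartheta\neq0\}$.

\begin{lemma}\label{Lray}
Let $\gamma$ be a ray. Each reflection is an isolated zero of $x$, at which $\sigma$ jumps from $-|\sigma|$ to $|\sigma|$. In a collar, $x$ and $|\sigma|$ are Lipschitz, with $|\dot x|\le b\sqrt a|\sigma|$ and $\big|\frac{\mathrm d}{\mathrm dt}|\sigma|\big|\le\frac b2\sqrt a|\rho_x|$ almost everywhere.

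Moreover, let $g\ge0$ be a $C^1$ function that vanishes at $0$ and $T$ and is supported at times when $\gamma$ is in the collar of a regular component. Then
\begin{equation}\label{imp}
-\int_0^T\Big(\dot g\sigma+\frac12gb\rho_x\Big)\df t=2\sum_{\rm reflections}g|\sigma|+\frac12\int_{\{x=0\}}gb|\rho_x|\df t .
\end{equation}
\end{lemma}

\begin{proof}
Near a reflection, $|\sigma|=\sqrt\rho$ stays positive, so $\{x=0\}$ is a null set there by (R3). Two nearby zeros of $x$ would then enclose a positive maximum of $x$, where $\sigma=0$. Hence the zero is isolated, and the signs follow from \eqref{ham}. The functions $x$ and $|\sigma|$ are continuous and nonnegative, and they obey the stated bounds where they are positive. They therefore obey them almost everywhere and are Lipschitz.

Let $a=1$, and put $\sigma_\eta=\operatorname{sgn}(\sigma)(|\sigma|-\eta)_+$ for $\eta>0$. Only finitely many reflections have $|\sigma|\ge\eta$. At these, $\sigma_\eta$ jumps by $2(|\sigma|-\eta)$. Between them it is Lipschitz, with derivative $\frac b2\rho_x1_{|\sigma|>\eta}$. Integrating against $g$ and letting $\eta\to0$, we get
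\[
-\int\dot g\sigma\df t=2\sum g|\sigma|+\frac12\int_{\{\sigma\ne0\}}gb\rho_x\df t .
\]
By \eqref{ham}, $\rho_x=0$ almost everywhere on $\{\sigma=0,\ x>0\}$. By (R3), $\sigma=0$ and $\rho_x\le0$ almost everywhere on $\{x=0\}$. This gives \eqref{imp}.
\end{proof}

The following finite contact hypothesis is used only for the necessity of GCC.
\begin{itemize}
\item[(U)] Along each boundary geodesic of each non-trapping component, one of the following holds: $\rho_x$ has no zero; $\rho_x$ vanishes identically; or $a=x^\alpha$ with $0\le\alpha<1$ and the zeros of $\rho_x$ have finite order.
\end{itemize}
At glancing points $\rho_x=-G_x/b$. Hence (U) holds whenever the profiles are powers and $\pt\Om$ and $G$ are real analytic.

\begin{lemma}\label{Luniq}
{\rm(i)} A ray that starts at a glancing point of a trapping component is the boundary geodesic through that point.

{\rm(ii)} Under {\rm(U)}, every ray is determined by $\gamma(0)$.
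\end{lemma}

For regular components, (ii) goes back to Melrose and Sj\"ostrand \cite{MS}.

\begin{proof}
Use the parameter $s$ with $\mathrm ds=\frac b2\mathrm dt$, and put $r=\int_0^xa^{-1/2}$. For $x>0$ we have $r'=2\sigma$ and $\sigma'=\sqrt a\rho_x$. At all times $w'=-H_\rho$. Since $\sigma^2=\rho(x,w)$, we also have $(\sigma^2)'=\rho_xx'$ almost everywhere.

\emph{Step 1.} While $N=x+\sigma^2$ is small, $|N'|\le C\sqrt{a(x)}|\sigma|\le C\sqrt{Na(N)}$. If $\Theta=\infty$ and $N(0)=0$, Osgood's lemma gives $N\equiv0$. This proves (i).

\emph{Step 2.} For (ii) it suffices to prove uniqueness for small $s>0$. This is clear at interior points. After a reflection, $w$ solves $\mathrm dw/\mathrm dr=-H_\rho/(2\sqrt\rho)$. The right side is continuous in $r$ and Lipschitz in $w$, so the ray is determined.

There remains a glancing point of a non-trapping component. Let $w_0(s)$ be the boundary geodesic through it, and set
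\[
\ka_0(s)=\rho_x(0,w_0(s)),\qquad\ka(s)=\rho_x(x(s),w(s)),\qquad X(s)=\max_{[0,s]}x .
\]
Gronwall's lemma gives $|w-w_0|\le CsX$, so $|\ka-\ka_0|\le CX$. Lemma~\ref{Lray} then gives $X\le Cs^2(\max_{[0,s]}|\ka_0|+X)$. If $\ka_0\equiv0$, it follows that $X=0$ for small $s$. Otherwise $\ka_0=c_ms^m+O(s^{m+1})$ with $c_m\ne0$, and
\begin{equation}\label{orders}
x=O(s^{m+2}),\quad\sigma=O(s^{m+1}),\quad\ka=\ka_0+O(s^{m+2}),\quad\ka'=\ka_0'+O(s^{m+1}).
\end{equation}

\emph{Step 3. The case $c_m<0$.} The function $e=x-\sigma^2/\ka$ is nonnegative and $e(0+)=0$. By \eqref{orders}, $\ka'/\ka\ge-C$. Thus $e'=\sigma^2\ka'/\ka^2\le Ce$, so $e=0$ and the ray is the boundary geodesic.

\emph{Step 4. The case $c_m>0$.} By (R3), $\{x=0\}$ is a null set. Where $x>0$ we have $r''=2\sqrt a\,\ka>0$, so $r$ has no positive interior maximum. Hence $r$ is positive and strictly increasing for small $s>0$.

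If $m=0$, take $x$ as parameter. Then $\mathrm dw/\mathrm dx=-H_\rho/(2\sqrt a\,\sigma)$, and $\sigma^2=\int_0^x\ka\df x$ is comparable to $x$. For two rays let $d=\sup_{x\le\ell}|w_1-w_2|$. Then $|\sigma_1^{-1}-\sigma_2^{-1}|\le Cd/\sqrt x$, so $d\le C\Theta(\ell)d$. Thus $d=0$ for small $\ell$, and the two rays coincide.

If $m\ge1$, then $a=x^\alpha$ and $r''=c\,r^\beta\ka$, with $\beta=\alpha/(2-\alpha)<1$ and $r(0)=r'(0)=0$. Two integrations give $r(s)^{1-\beta}\le Cs^{m+2}$. For fixed $s$, multiplying the equation by $r'$ gives $(r')^2\ge cs^m(r-r(s/2))^{1+\beta}$ on $[s/2,s]$, whence $r(s)^{1-\beta}\ge cs^{m+2}$. So for two rays, $d=\sup_{(0,s_0]}|\log(r_1/r_2)|$ is finite. By \eqref{orders} and Gronwall's lemma, $|x_1-x_2|+|w_1-w_2|\le Cds^{m+2}$. Hence $|\log(\ka_1/\ka_2)|\le Cds^2$ and
\[
|\log(r_1''/r_2'')|\le(\beta+Cs_0^2)\,d .
\]
Integrating twice gives $d\le(\beta+Cs_0^2)d$, so $d=0$ for small $s_0$.
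\end{proof}

\section{Shape design}\label{S3}

For small $\de>0$, let $\Om_\de$ be $\Om$ with the layers $\{x\le\de\}$ removed from the degenerate collars. The shape design problem is
\begin{equation}\label{eqd}
\pt_{tt}y+\cA_\de y=0,\qquad(y(0),\pt_ty(0))\in\cE_\de=H_0^1(\Om_\de)\times L^2(\Om_\de),
\end{equation}
where $\cA_\de$ is the Dirichlet realization of $-\Div(A\nabla)+c_0$ on $\Om_\de$. The value $\de=0$ refers to \eqref{eq}. We extend functions by zero, so that $\cE_\de\subset\cE$, and functions of $\cA_\de$ act on $L^2(\Om)$ after restriction to $\Om_\de$. Estimate \eqref{hid} is uniform in $\de$. If $y$ solves \eqref{eqd} with data $Y$, we write $\cB_\de Y=\psi By\in L^2(\R;\mathcal U)$.

\subsection{Spectral approximation}

The first part of the next lemma is a version of the resolvent convergence in \cite[Section 3.1]{YZhou}.

\begin{lemma}\label{Lspec}
{\rm(i)} For $f\in C_c(\R)$, $f(\cA_\de)\to f(\cA)$ in $\mathcal L(L^2(\Om),V)$ as $\de\to0$.

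{\rm(ii)} If $\de_k\to0$ and $Y_k\in\cE_{\de_k}$ converges strongly (weakly) to $Y$ in $\cE$, then $\cB_{\de_k}Y_k$ converges strongly (weakly) to $\cB_0Y$.
\end{lemma}

\begin{proof}
We have $\cA_\de^{-1}=\pi_\de\cA^{-1}$, where $\pi_\de$ is the orthogonal projection of $V$ onto $H_0^1(\Om_\de)$. Since $\pi_\de\to I$ strongly and $\cA^{-1}:L^2\to V$ is compact, $\cA_\de^{-1}\to\cA^{-1}$ in $\mathcal L(L^2,V)$. Now (i) follows from $f(\cA_\de)=\cA_\de^{-1}g(\cA_\de^{-1})$, where $g(s)=f(1/s)/s$ is continuous and vanishes near $0$.

For (ii), take $0\le f\le1$ with $f=1$ on $[0,\Lambda]$. Apply (i) to $f(\la)\cos(t\sqrt\la)$, to $f(\la)\sin(t\sqrt\la)/\sqrt\la$, and to their products with $\la$. The limit operators have finite rank. Using elliptic regularity near $\Gr$, we obtain in both cases
\[
\cB_{\de_k}f(\cA_{\de_k})Y_k\to\cB_0f(\cA)Y\quad\text{strongly}.
\]
In the strong case, $\|(1-f(\cA_{\de_k}))Y_k\|_\cE\to\|(1-f(\cA))Y\|_\cE$. This is small for large $\Lambda$, and \eqref{hid} concludes. In the weak case, the remaining part of the solution is the time derivative of a solution with energy $O(\Lambda^{-1})$. By \eqref{hid} and an integration by parts, its observation paired with a fixed element of $C_0^\infty(\R;\mathcal U)$ is $O(\Lambda^{-1/2})$.
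\end{proof}

\subsection{An escape estimate}

In this subsection $a$ satisfies \eqref{prof} on $(0,\infty)$. A profile can be so extended, without changing it near $0$, by multiplying $a'/a$ by a cutoff. Put $a_\de(x)=a(x+\de)$ for $\de>0$. Then $a_\de\ge a$, and $a_\de$ satisfies \eqref{prof} with the same constants. The function
\[
\Phi(\ell)=\ell^{3/2}a(\ell)^{-1/2}
\]
is an increasing bijection of $(0,\infty)$, with $\frac12\le\ell\Phi'/\Phi\le\frac32$.

Let $\mathcal K$ be a Hilbert space. Let $R(x)$, $x\ge0$, be a $C^2$ family of bounded self-adjoint operators on $\mathcal K$ with
\begin{equation}\label{Rhyp}
C_1^{-1}\le R'(x)\le C_1,\qquad\|xR''(x)\|\le C_1 .
\end{equation}
Write $\|\cdot\|$ for the norm of $\mathcal H=L^2(0,\infty;\mathcal K)$. For $h>0$, let $\cV\subset\mathcal H$ be the space of functions with $v(0)=0$ and
\[
\|v\|_\cV^2=\|h\sqrt{a_\de}\,v'\|^2+\|\sqrt x\,v\|^2<\infty .
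\]
The operator $Pv=-h^2(a_\de v')'-R(x)v$ is bounded from $\cV$ to $\cV^*$.

\begin{lemma}\label{Lesc}
Assume $\Theta<\infty$. Let $v\in\cV$ satisfy $\|v\|+\|h\sqrt{a_\de}\,v'\|+h^{-1}\|Pv\|\le1$. Then, for all $\e,L>0$ with $h\le\Phi(L)$,
\begin{equation}\label{esc}
\int_0^\e\|v(x)\|_{\mathcal K}^2\df x\le C\,\Theta(L)^{1/2}+\frac{C}{\Phi(L)}\Big(h+\frac{\e}{\sqrt{a(\e)}}\Big).
\end{equation}
The constant $C$ depends only on the constants in \eqref{prof} and \eqref{Rhyp}.
\end{lemma}

\begin{proof}
\emph{Step 1. Dilations.} Let $U_sv(x)=e^{s/2}v(e^sx)$. Then $U_s=e^{isD}$, where $D$ is self-adjoint on $\mathcal H$ and $iD=x\pt_x+\frac12$. By \eqref{prof}, $U_s$ is a strongly continuous group on $\cV$ and on $\cV^*$, with norm at most $e^{|s|}$. The operator $U_{-s}PU_s$ is obtained from $P$ by replacing $a_\de$ and $R$ with $e^{2s}a_\de(e^{-s}x)$ and $R(e^{-s}x)$. Its first two strong derivatives at $s=0$, as maps $\cV\to\cV^*$, are
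\begin{align*}
M&=-h^2\pt_x(2a_\de-xa_\de')\pt_x+xR',\\
M_1&=-h^2\pt_x(4a_\de-3xa_\de'+x^2a_\de'')\pt_x-xR'-x^2R''.
\end{align*}
Thus $\langle Mu,u\rangle\ge c\|u\|_\cV^2$, and $M$ and $M_1$ have norm at most $C$.

\emph{Step 2. A differential inequality.} For $0<\eta\le1$, the Lax--Milgram lemma defines $W=(P-ih-i\eta M)^{-1}:\cV^*\to\cV$. Let $\la\in\R$, and let $f$ belong to the domain of $D$ in $\cV^*$. Put
\[
F(\eta)=\langle Wf,f\rangle,\qquad[f]=\|f\|_{\cV^*}+\|(D-\la)f\|_{\cV^*}.
\]
Taking imaginary parts gives
\begin{equation}\label{imag}
h\|Wf\|^2+c\eta\|Wf\|_\cV^2\le|F(\eta)|,
\end{equation}
and the same bound holds for $W^*f$. In particular $|F(1)|\le C[f]^2$.

Now $U_{-s}WU_s$ is the inverse of $U_{-s}(P-ih-i\eta M)U_s$. Differentiating $\langle WU_sf,U_sf\rangle$ at $s=0$, we obtain
\[
\langle Wi(D-\la)f,f\rangle+\langle Wf,i(D-\la)f\rangle=-\langle W(M-i\eta M_1)Wf,f\rangle,
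\]
since the terms containing $\la$ cancel. As $F'=i\langle WMWf,f\rangle$, this and \eqref{imag} give
\[
|F'|\le C[f]\sqrt{|F|/\eta}+C|F|\le C\eta^{-1/2}\big(|F|+[f]^2\big).
\]
By Gronwall's lemma, $|F|\le C[f]^2$ on $(0,1]$. Next,
\[
\langle f,v\rangle=(Wf,Pv)-ih(Wf,v)-i\eta\langle MWf,v\rangle .
\]
Using \eqref{imag} and letting $\eta\to0$, we get $|\langle f,v\rangle|\le Ch^{1/2}[f]$.

The operator
\[
K_\la=(2+i(\la-D))^{-1}=\int_0^\infty e^{-(2+i\la)s}U_s\df s
\]
has norm at most $1$ on $\cV$. Since $i(D-\la)K_\la^*=1-2K_\la^*$, we have $[K_\la^*g]\le4\|g\|_{\cV^*}$. Taking $f=K_\la^*g$ yields
\begin{equation}\label{K1}
\|K_\la v\|_\cV^2\le Ch\qquad\text{for all }\la\in\R .
\end{equation}

\emph{Step 3. Integration in $\la$.} Let $u\in\cV$ and $\ell>0$. Then $\|(1-\phi_\ell)u\|\le\ell^{-1/2}\|u\|_\cV$, and
\begin{equation}\label{cut}
\|(iD-\tfrac12)(\phi_\ell u)\|=\|x(\phi_\ell u)'\|\le\frac{2\ell}{h\sqrt{a(\ell)}}\|h\sqrt{a_\de}\,u'\|+C\|1_{[\ell,2\ell]}u\| .
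\end{equation}
On $\mathcal H$, the norm of $K_\la(iD-\frac12)^{-1}$ is at most $C/(1+|\la|)$. Therefore, for $\la\neq0$,
\[
\|K_\la u\|\le C\ell^{-1/2}\Big(1+\frac{\Phi(\ell)}{h|\la|}\Big)\|u\|_\cV .
\]
Choose $u=K_\la v$ and $\ell=\Phi^{-1}(h|\la|)$. By \eqref{K1}, $\|K_\la^2v\|^2\le Ch/\Phi^{-1}(h|\la|)$. With $N=\Phi(L)/h\ge1$, the spectral theorem for $D$ gives
\begin{equation}\label{low}
\|1_{|D|\le N}v\|^2\le C\int_{-N}^N\|K_\la^2v\|^2\df\la\le C\int_0^L\frac{\Phi'(\ell)}{\ell}\df\ell\le C\Theta(L).
\end{equation}
Finally, the left side of \eqref{esc} is at most
\[
(v,\phi_\e v)\le\|1_{|D|\le N}v\|+N^{-1}\|(iD-\tfrac12)(\phi_\e v)\| .
\]
We conclude by \eqref{low} and by \eqref{cut} with $\ell=\e$.
\end{proof}

\subsection{Approximation by rays}

We use the standard semiclassical calculus, including the sharp G\aa rding inequality and the construction of defect measures \cite[Chapters 4, 5 and 14]{Zworski}. It is applied only on compact subsets of $\Om$, or in the tangential variables.

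Let $\cT$ be the algebra of functions on $\cS$ that are smooth over $\Om$ and, near $\pt\Om$, are smooth functions of $w$ alone. It separates points, so it is dense in $C(\cS)$. Each $q\in\cT$ is the restriction of $q_0+\phi_*(x)q_1(w)$, for some $q_0\in C_0^\infty(T^*\Om)$ and $q_1\in C_0^\infty(T^*\pt\Om)$. We fix such a decomposition and set
\[
\Op(q)=\Op(q_0)+\phi_*\Op(q_1),
\]
where the first operator has a kernel with compact support in $\Om\times\Om$ and the second acts in $z$. By \eqref{ham}, $Zq$ extends continuously to $\cS$.

We fix a sequence of real functions $q^j\in\cT$ that is dense in $C(\cS;\R)$. We require it to contain local coordinates on $\cS$ near each interior point, and local coordinates for $w$ near each boundary point.

\begin{theorem}\label{Tprop}
Let $h_k,\e_k>0$ and $\de_k\ge0$ tend to $0$. Let $u_k(t)=e^{-it\sqrt{\cA_{\de_k}}}u_k^0$, where $\|u_k^0\|_{L^2}=1$ and $u_k^0$ lies in the spectral subspace $|h_k\sqrt{\cA_{\de_k}}-1|\le\e_k$. Then there are a subsequence and a probability measure $\Pi$ on $C([0,T];\cS)$, carried by rays, such that
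\begin{gather}
(\Op(q)u_k(t),u_k(t))\to\int q(\gamma(t))\df\Pi(\gamma)\qquad(q\in\cT,\ 0\le t\le T),\label{lim1}\\
h_k^2\int_0^T\psi^2\|Bu_k\|_{\mathcal U}^2\df t\to\int\cI(\gamma)\df\Pi(\gamma).\label{lim2}
\end{gather}
\end{theorem}

No relation between $h_k$ and $\de_k$ is assumed. The proof uses the following superposition principle.

\begin{lemma}[{\cite[Theorem 7.1]{AT}}]\label{Lsup}
Let $(\nu_t)_{0\le t\le T}$ be a weakly continuous family of probability measures on $\R^{\mathbb N}$, and let each $c_j:\R^{\mathbb N}\to\R$ be bounded and Borel. Suppose that $\frac{\mathrm d}{\mathrm dt}\int f\df\nu_t=\int\sum_jc_j\pt_jf\df\nu_t$ for all smooth functions $f$ of finitely many coordinates that are bounded with bounded gradient. Then there is a probability measure on $C([0,T];\R^{\mathbb N})$ with marginals $\nu_t$, carried by curves whose coordinates are absolutely continuous and solve $\dot\gamma_j=c_j(\gamma)$.
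\end{lemma}

\begin{proof}[Proof of Theorem~\ref{Tprop}]
\emph{Step 1. Reduction to $\de_k>0$.} If $\de_k=0$, replace $u_k^0$ by $f_k(\cA_\de)u_k^0$, normalized. Here $f_k$ equals $1$ on the given spectral window and is supported in the window of twice the width. By Lemma~\ref{Lspec}, for $\de$ small enough in terms of $k$, this changes the left sides of \eqref{lim1} and \eqref{lim2} by $o(1)$. We may thus assume $\de_k>0$, so that $u_k$ is smooth on $\overline{\Om_{\de_k}}$. We drop the index $k$, and read $\de$ as $0$ in a regular collar.

Uniformly in $t$, the functions $h\sqrt a\,\pt_xu$, $h\nabla_zu$ and $(h\pt_t)^ju$ are bounded in $L^2$. Also $ih\pt_tu=u+o(1)$ and $h^2\cA_\de u=u+o(1)$ in the norm $\|\cdot\|_{L^2}+h\|\cdot\|_V$. Dividing the equation by $b$, we get for $x>\de$
\begin{equation}\label{col}
-h^2\pt_x(a\pt_xu)-R(x)u=O(h)\quad\text{in }L^2 .
\end{equation}
Here $R(x)$ is a semiclassical differential operator in $(t,z)$, in divergence form and symmetric on $\mathcal K=L^2(\R\times\Ga)$. Its principal symbol is $\varrho=(\tau^2-G)/b$, where $\tau$ is the symbol of $ih\pt_t$. At a fixed time, \eqref{col} gives
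\begin{equation}\label{col2}
-h^2\pt_x(a\pt_xu)=\Op(\rho)u+o(1)\quad\text{in }L^2 .
\end{equation}

\emph{Step 2. The measure at a fixed time.} Fix $t$. Along a subsequence, $u(t)$ has an interior defect measure, supported in $\{p=1\}$. In each collar it also has a tangential defect measure on $[0,x_0)\times T^*\Ga$, defined by the operators $\Op(q(x,\cdot))$. The gradient bounds prevent any loss of mass at infinite frequency. They also show that, over $x>0$, the tangential measure is the image of the interior one.

Pair \eqref{col2} with $\phi_\e\Op(q_1)u$, where $q_1\in C_0^\infty(T^*\Ga)$ is real, and integrate by parts. The tangential measure $\mu^{\rm tan}$ then satisfies
\begin{equation}\label{lag}
\int\phi_\e q_1\rho\df\mu^{\rm tan}=\lim\big(\phi_\e\Op(q_1)h\sqrt a\,\pt_xu,\ h\sqrt a\,\pt_xu\big).
\end{equation}
By G\aa rding's inequality this is nonnegative if $q_1\ge0$. Letting $\e\to0$, we see that $1_{x=0}\,\mu^{\rm tan}$ is carried by $\{\rho\ge0\}$, which is the boundary part of $\cS$. Adding these measures to the interior one gives a probability measure $\mu_t$ on $\cS$, with $(\Op(q)u(t),u(t))\to\int q\df\mu_t$ for $q\in\cT$.

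\emph{Step 3. Transport.} For an operator $Q$ independent of $t$, put
\[
m_Q=\tfrac12\big[(Qu,ih\pt_tu)+(Qih\pt_tu,u)\big].
\]
The equation gives
\begin{equation}\label{mQ}
m_Q'=\tfrac{ih}2\big[(Qu,\cA_\de u)-(Q\cA_\de u,u)\big].
\end{equation}
Let $Q=\Op(q)$ with $q\in\cT$. Then $m_Q=(Qu,u)+o(1)$. Since $Qu$ vanishes on $\pt\Om_\de$, we have $m_Q'=\frac12(ih[\cA,Q]u,u)$.

The terms of this commutator with compact support in $\Om$ are covered by the interior calculus. The remaining term is $\phi_*\,ih[\cA,\Op(q_1)]$. The operator $\Op(q_1)$ commutes with $a$ and $\pt_x$, so \eqref{col2} gives
\begin{align*}
ih[\cA,\Op(q_1)]u&=\tfrac ih[b,\Op(q_1)]\big(-h^2\pt_x(a\pt_xu)\big)+\Op(H_Gq_1)u+O(h)\\
&=\Op(\rho H_bq_1+H_Gq_1)u+o(1)=\Op(-bH_\rho q_1)u+o(1).
\end{align*}
The Hamilton fields here are tangential, and we used $b\rho=1-G$.

In particular $m_Q'$ is bounded. By the Arzel\`a--Ascoli theorem, $m_{\Op(q^j)}$ converges locally uniformly along one subsequence, for every $j$. The limits determine $\mu_t$, so the convergences of Step 2 hold along this subsequence for all $t$. The family $\mu_t$ is weakly continuous, and dominated convergence gives
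\begin{equation}\label{trans}
\frac{\mathrm d}{\mathrm dt}\int q\df\mu_t=\int Zq\df\mu_t,\qquad q\in\cT .
\end{equation}

\emph{Step 4. The boundary carries no normal energy.} Let $\theta\in C_0^\infty(\R)$ equal $1$ on $[0,T]$. Then $v=\theta(t)u$ also satisfies \eqref{col}. Multiply that equation by $f\pt_x\bar v+\frac12f'\bar v$, where $f=(x-\de)\phi_\e(x)$. No boundary term appears, since $f$ and $v$ vanish at $x=\de$. Taking real parts, we obtain
\begin{multline*}
\int_\de^{x_0}\Big[(2af'-a'f)\|h\pt_xv\|_{\mathcal K}^2+h^2af''\operatorname{Re}(\pt_xv,v)_{\mathcal K}+f(R'v,v)_{\mathcal K}\Big]\df x\\
=O\Big(h+\frac\e{\sqrt{a(\e)}}\Big).
\end{multline*}
The second term is $O(h)$ for fixed $\e$, and the third is $O(\e)$. By \eqref{prof},
\[
2af'-a'f\ge(2-\bar\alpha)a1_{x\le\e}-Ca1_{\e\le x\le2\e}.
\]
Let $\nu$ be a weak limit of the measures $a\|h\pt_xv\|_{\mathcal K}^2\df x$, along a further subsequence. Since $\nu$ is finite, $\nu([\e,2\e])\to0$ as $\e\to0$. Hence
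\begin{equation}\label{nonorm}
\lim_{\e\to0}\limsup_{k\to\infty}\int_0^T\!\!\int_{x\le\e}a|h\pt_xu|^2=0 .
\end{equation}
Integrating \eqref{lag} in time and letting $\e\to0$, we find
\begin{equation}\label{null1}
\int_0^T\mu_t(\{x=0,\ \sigma\ne0\})\df t=0 .
\end{equation}

\emph{Step 5. Concave points.} Consider a component with $\Theta<\infty$ and a point $w_0$ with $\rho_x(0,w_0)>0$. Choose $c,\ell>0$ and a cutoff $0\le\omega(\tau,w)\le1$, equal to $1$ near $(1,w_0)$, such that $\varrho_x\ge2c$ on $[0,4\ell]\times\supp\omega$. Define
\[
\tilde\varrho(x,\cdot)=\omega\varrho(0,\cdot)+\int_0^x\big[\phi_{2\ell}\,\omega\varrho_x+2c(1-\phi_{2\ell}\,\omega)\big]\df x',\qquad x\ge0 .
\]
Let $\tilde R(x)$ be a self-adjoint quantization of $\tilde\varrho$ on $\mathcal K$. By G\aa rding's inequality, $\tilde R(\cdot+\de)$ satisfies \eqref{Rhyp} uniformly for small $h$ and $\de$.

Let $q_1$ be supported in a small neighborhood of $w_0$, and set $v=\theta(t)\phi_\ell(x)\Op(q_1)u$. The commutators with these cutoffs contribute $O(h)$, so $v$ satisfies \eqref{col}. The time frequencies of $u$ satisfy $|\tau-1|\le\e_k$, so $v$ is microlocalized where $\tilde\varrho=\varrho$. Hence $(\tilde R-R)v=O(h)$, and Lemma~\ref{Lesc} applies to a fixed multiple of $v(\cdot+\de)$. On a regular component it is applied with $a_\de\equiv1$.

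In \eqref{esc} let $k\to\infty$, then $\e\to0$, then $L\to0$. This gives $\int_0^T\int_{x=0}|q_1|^2\df\mu_t\df t=0$. By a countable covering,
\begin{equation}\label{null2}
\int_0^T\mu_t(\{x=0,\ \rho_x>0\})\df t=0\quad\text{on each non-trapping component}.
\end{equation}

\emph{Step 6. Superposition.} The map $(q^j)_j$ embeds $\cS$ as a compact subset of $\R^{\mathbb N}$. Smooth functions of finitely many $q^j$ belong to $\cT$. By \eqref{trans}, Lemma~\ref{Lsup} therefore applies to the images of $\mu_t$, with $c_j=Zq^j$ on $\cS$ and $c_j=0$ elsewhere. Almost every resulting curve lies in $\cS$ at rational times, hence at all times.

We obtain a measure $\Pi$ with marginals $\mu_t$, carried by curves with $\frac{\mathrm d}{\mathrm dt}q^j(\gamma)=Zq^j(\gamma)$ for all $j$. By the choice of the $q^j$, these curves satisfy (R1) and (R2). Property (R3) holds almost surely by \eqref{null1}, \eqref{null2} and Fubini's theorem. This proves \eqref{lim1}.

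\emph{Step 7. The observation.} Since $\|\chi h\pt_tu(t)\|^2\to\int\chi^2\df\mu_t$, the interior observation yields the first term of \eqref{I}. On a regular component, apply \eqref{mQ} to $Q=-ihg\pt_x$, where $g=\phi_*(x)\vartheta(z)^2b(0,z)$. Green's formula gives
\[
2m_Q'=(ih[\cA,Q]u,u)+\Big\|\vartheta h\frac{\pt u}{\pt\nu_A}\Big\|_{L^2(\Ga)}^2 .
\]
Multiply by $\psi^2$ and integrate in time. The operators $Q$ and $ih[\cA,Q]$ are semiclassical differential operators of order at most two. By elliptic regularity, $u$ is bounded in the semiclassical space $H^2$ in this collar. So the purely tangential terms, and all terms supported away from $x=0$, converge to the integrals of their symbols.

The terms that contain $h\pt_x$ are negligible near $x=0$, by one integration by parts and \eqref{nonorm}. Their symbols contain the factor $\sigma$, which vanishes almost everywhere on $x=0$ by \eqref{null1}. Thus
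\[
\lim\int_0^T\psi^2\Big\|\vartheta h\frac{\pt u}{\pt\nu_A}\Big\|_{L^2(\Ga)}^2\df t=-2\int_0^T\!\!\int(\pt_t+Z)(\psi^2g\sigma)\df\mu_t\df t,
\]
with $Z$ given by \eqref{ham}. Write the right side as an integral with respect to $\Pi$, and apply \eqref{imp} to $\psi^2g$ along each ray. This yields the last two terms of \eqref{I}, and proves \eqref{lim2}.
\end{proof}

\section{Observability inequality}\label{S4}

\begin{theorem}\label{Tsuff}
Assume GCC. Then there are $\de_0,C>0$ such that \eqref{obs} holds for all solutions of \eqref{eqd} and all $0\le\de\le\de_0$. In particular it holds for \eqref{eq}.
\end{theorem}

\begin{proof}
\emph{Step 1. One frequency band.} There are $\e_0\in(0,1)$ and $C$ such that \eqref{obs} holds for $e^{\mp it\sqrt{\cA_\de}}u^0$ whenever $h,\de\le\e_0$ and $u^0$ lies in the spectral subspace $|h\sqrt{\cA_\de}-1|\le\e_0$. By complex conjugation it suffices to consider the upper sign. If the claim failed, there would be a sequence as in Theorem~\ref{Tprop} for which the left side of \eqref{lim2} tends to $0$, because $h_k^2E(u_k)\to1$. Then $\int\cI\df\Pi=0$, whereas $\cI>0$ on every ray.

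\emph{Step 2. Summation.} Put $h_j=e^{-j\e_0/2}$. Choose a real $\varphi\in C_0^\infty(1-\e_0,1+\e_0)$ with $\sum_{j\in\mathbb Z}\varphi(h_j\tau)^2=1$ for $\tau>0$. The Fourier multipliers $F_j^\pm=\varphi(\pm ih_j\pt_t)$ commute with $B$. For large $j$, Step 1 gives
\begin{equation}\label{band}
E(F_j^\pm y)\le C\|\psi F_j^\pm By\|_{L^2(\R;\mathcal U)}^2 .
\end{equation}
The kernel of $[\psi,F_j^\pm]$ is bounded by $C_N(1+|t-t'|/h_j)^{-N}$, and vanishes unless $t$ or $t'$ lies in $[0,T]$. By \eqref{hid}, $\|[\psi,F_j^\pm]By\|^2\le Ch_j^2E(y)$. Summing \eqref{band}, we get
\[
\sum_{j\ge j_0,\,\pm}E(F_j^\pm y)\le C\|\psi By\|^2+Ch_{j_0}^2E(y).
\]
For large $j_0$ the last term can be absorbed. Hence there is $f\in C_c(\R)$ such that
\begin{equation}\label{weak}
\|Y\|_\cE\le C\|\cB_\de Y\|+C\|f(\cA_\de)Y\|_\cE,\qquad Y\in\cE_\de,\quad0\le\de\le\e_0 .
\end{equation}

\emph{Step 3. Invisible solutions.} By \eqref{weak}, $\ker\cB_0$ has finite dimension. Let $y$ have data in this kernel, so that $By=0$ on $(0,T)$. For $t'\notin(0,T)$ we have $|\psi(t)|\le C_N|t-t'|^N$. So the right side of \eqref{band} is $O(h_j^N)$ for every $N$, and $\pt_ty$ has finite energy. Thus $\pt_t$ acts on $\ker\cB_0$.

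If this space were nonzero, it would contain the data of a solution $e^{i\la t}u$, with $\la\ne0$ and $u\ne0$ an eigenfunction of $\cA$. Then $u$ would vanish on an open subset of $\Om$, or have zero Cauchy data on an open subset of $\Gr$. The operator is elliptic with smooth real coefficients on the connected set $\Om\cup\Gr$, so unique continuation gives $u=0$. Hence $\ker\cB_0=\{0\}$.

\emph{Step 4. Conclusion.} If the theorem failed, there would be $\de_k\ge0$ tending to $0$ and unit vectors $Y_k\in\cE_{\de_k}$ with $\cB_{\de_k}Y_k\to0$. By Lemma~\ref{Lspec}(ii) and Step 3, $Y_k\to0$ weakly. By Lemma~\ref{Lspec}(i), $f(\cA_{\de_k})Y_k\to0$ strongly. This contradicts \eqref{weak}.
\end{proof}

\begin{theorem}\label{Tequiv}
Assume {\rm(U)}. Then the following statements are equivalent.
\begin{itemize}
\item[\rm(a)] GCC holds.
\item[\rm(b)] The problems \eqref{eqd} satisfy \eqref{obs}, with one constant for all small $\de>0$.
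\item[\rm(c)] The degenerate equation \eqref{eq} satisfies \eqref{obs}.
\end{itemize}
\end{theorem}

\begin{proof}
Theorem~\ref{Tsuff} shows that (a) implies (b), and Lemma~\ref{Lspec}(ii) shows that (b) implies (c). Assume (c), and let $\gamma$ be a ray that is determined by $\gamma(0)$. We show that it is observed. By Lemma~\ref{Luniq}(ii), this proves (a).

Given an interior point $m\in\cS$, let $e_h$ be a normalized coherent state at $m$, cut off inside $\Om$. Then $(\Op(q)e_h,e_h)\to q(m)$ and $(h^2\cA-1)e_h=O(h^{1/2})$. So projecting $e_h$ onto the spectral subspace $|h\sqrt\cA-1|\le h^{1/4}$ changes it by $O(h^{1/4})$.

Interior points are dense in $\cS$. A diagonal choice therefore gives a sequence as in Theorem~\ref{Tprop}, with $\de_k=0$ and $(\Op(q^j)u_k^0,u_k^0)\to q^j(\gamma(0))$ for all $j$. By \eqref{lim1}, $\Pi$ is carried by rays starting at $\gamma(0)$, so it is the Dirac mass at $\gamma$. Now (c) and \eqref{lim2} give $1\le C\cI(\gamma)$.
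\end{proof}

\begin{remark}
The weight $\psi$ does not affect the minimal time. Inequality \eqref{obs} implies the same inequality without $\psi$. By time translation, the latter implies \eqref{obs} for every larger $T$. Under (U), the infimum of the observability times is therefore the infimum of the times for which GCC holds.
\end{remark}

We turn to the question of whether the control region must reach the degenerate set. Hypothesis (U) is not assumed here.

\begin{theorem}\label{Tthr}
{\rm(i)} If \eqref{eq} satisfies \eqref{obs}, then every boundary geodesic of length $T$ in a trapping component meets $\{\chi\ne0\}$.

{\rm(ii)} Let $K\subset\R^n$ be a smooth convex body with positive principal curvatures, and let $x$ be the distance to $K$. Let $a$ satisfy \eqref{prof} on $(0,1]$, with $a(0+)=0$. Set
\[
\Om=\{0<x<1\},\qquad A=I+(a(x)-1)\nabla x\otimes\nabla x,
\]
and take $\chi=0$ and $\vartheta=1$ on $\{x=1\}$. Then \eqref{eq} satisfies \eqref{obs} for some $T$ if and only if
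\[
\int_0^1\frac{\mathrm dx}{\sqrt{x\,a(x)}}<\infty .
\]
\end{theorem}

\begin{proof}
A boundary geodesic of a trapping component is a ray, and by Lemma~\ref{Luniq}(i) it is determined by its initial point. The proof of Theorem~\ref{Tequiv} shows that it is observed. This gives (i), and the necessity in (ii).

Suppose that $\Theta(1)<\infty$ in (ii). In normal coordinates, \eqref{form} holds on all of $\Om$, with $b=1$ and $G_x\le-cG$. Hence $\rho_x\ge c(1-\sigma^2)$ on $\cS$. All glancing points of the inner boundary are concave. The outer boundary is a regular component, and in its own collar all its glancing points are convex.

Let $\gamma$ be an unobserved ray. During $(0,T)$ it has no reflection on $\{x=1\}$ and spends zero time there. By \eqref{imp}, it solves \eqref{ham} there as well. So $r=\int_0^xa^{-1/2}$ satisfies $\ddot r=\frac12\sqrt a\rho_x\ge0$ wherever $x>0$, with strict inequality if $\sigma=0$. By (R3) the set $\{x=0\}$ is null, so by convexity it has at most one point.

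Thus $(0,T)$ splits into at most two intervals on which $x$ is strictly monotone. On each of them $\mathrm d(\sigma^2)/\mathrm dx\ge c(1-\sigma^2)$, so $\sigma^2\ge c'(x-x_-)$, where $x_-$ is the infimum of $x$. Since $a$ is increasing,
\[
T\le2\int_{x_-}^1\frac{\mathrm dx}{\sqrt{c'a(x)(x-x_-)}}\le\frac{2\,\Theta(1)}{\sqrt{c'}} .
\]
For larger $T$, GCC holds and Theorem~\ref{Tsuff} applies.
\end{proof}

\begin{remark}
For $a=x^\alpha$, the condition $\Theta<\infty$ coincides with weak degeneracy, understood as integrability of $1/a$. In general it is more restrictive. The profile $a=x\log^2(e^2/x)$ satisfies \eqref{prof} on $(0,1]$, and $1/a$ is integrable, so solutions satisfy the Dirichlet condition on the degenerate boundary. Nevertheless $\Theta=\infty$, and no region separated from that boundary gives observability.
\end{remark}

Finally, shape design also approximates the controls. We consider the two usual problems. In the first, $\vartheta=0$, the source term is $\psi\chi f$, and the initial state lies in $\cE$; on $\Om_\de$ we use its orthogonal projection onto $\cE_\de$. In the second, $\chi=0$, the Dirichlet value on $\Gr$ is $\psi\vartheta f$, and the initial state lies in $L^2(\Om)\times V^*$; on $\Om_\de$ we use its restriction, and solutions are defined by transposition.

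\begin{corollary}
Assume GCC. In both problems, every initial state can be driven to rest at time $T$ by an $L^2$ control, for all $0\le\de\le\de_0$. The controls $f_\de$ of minimal norm converge strongly in $L^2$ to $f_0$ as $\de\to0$.
\end{corollary}

\begin{proof}
By duality \cite{Lions}, $f$ drives the state to rest if and only if $(f,\cB_\de Y)=l(Y)$ for all $Y\in\cE_\de$. Here $l$ is a bounded antilinear form on $\cE$, given by the initial state and independent of $\de$. By Theorem~\ref{Tsuff} and the Lax--Milgram lemma, the control of minimal norm exists and equals $\cB_\de Y_\de$, with $Y_\de$ bounded in $\cE$.

Let $Y_*$ be a weak limit of $Y_\de$ as $\de\to0$. Testing with the projections of a fixed $Y\in\cE$ and using Lemma~\ref{Lspec}(ii), we get $(\cB_0Y_*,\cB_0Y)=l(Y)$. Hence $Y_*=Y_0$, and $f_\de\to f_0$ weakly. Since $\|f_\de\|^2=l(Y_\de)\to l(Y_0)=\|f_0\|^2$, the convergence is strong.
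\end{proof}

\end{document}
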